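# The Optimal Policy Metric for Trust Region-Guided Proximal Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region-guided PPO (TRGPPO) and its descendants derive the clipping range from a policy metric, and widen the range for unlikely actions in order to explore. It has not been known how much exploration a metric can provide, or which metric provides the most. We answer both questions for stochastic bandits. With any fixed $f$-divergence, including the KL divergence of TRGPPO, the worst-case regret after $T$ updates is $\Omega(T/\log T)$. No fixed policy metric of any kind has worst-case regret $o(T^{1/\varphi})$, where $\varphi=(1+\sqrt5)/2$ is the golden ratio. We then give a method, Shrinking-Range PPO, that attains $O(T^{1/\varphi})$ for any number of actions and any positive initial policy. It uses no schedule, bonus or visit count. In the two-action case, its clipping range for an action of small probability $p$ is $1\pm\Theta(p^{\varphi})$. We show that every optimal metric has this geometry on large scales, and we determine the exact trade-off between instance-wise and worst-case regret exponents.

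## 1 Introduction

Trust region policy optimization [1] and proximal policy optimization (PPO) [2] both keep each new policy close to the old one. They measure closeness differently: the first by a divergence, the second by probability ratios. Wang, He, Tan and Gan [3] observed that this choice affects exploration, since a constant ratio constraint gives an unlikely action very little room to grow. Their method, TRGPPO, sets the clipping range of each action to the range of ratios available inside a KL trust region. They closed by asking for policy metrics that guide learning more efficiently.

Their remedy, a wider range for unlikely actions, is now common in the training of language models [4–7]. However, a wider range also lets a single lucky or unlucky sample erase what has been learned. When the metric and its radius are fixed, the policy is the only memory of the learner. The same probabilities must determine how often an action is tried and record how much evidence there is against it. The best achievable balance between these two roles has not been known.

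We determine this balance in the bandit model, which is where [3] analyzes exploration, and we allow the rewards to be noisy. The main obstruction holds for every metric. If the regret on noiseless two-armed problems is at most $B$ after $S$ updates, then there is a noisy problem with gap of order $1/B$ on which the regret after $SB$ updates is of order $S$. A worst-case exponent $\alpha$ must therefore satisfy $\alpha(1+\alpha)\ge1$, that is,

$$\alpha\ \ge\ 1/\varphi\ \approx\ 0.618 .$$

To reach this bound we propose Shrinking-Range PPO (SRPPO). It keeps the trust region-guided construction of [3], but its range *narrows* as an action becomes unlikely. Its worst-case regret is $O(T^{1/\varphi})$ at all horizons simultaneously. Since a time-dependent step size gives $O(\sqrt T)$ [17], no choice of metric can replace a schedule.

## 2 Related Work

Several methods adapt the clipping range. Yu et al. raised the upper threshold [4], and Yang et al. made the thresholds depend on the action probability [5]. Li et al. extended the construction of [3] to general $f$-divergences [6], and Qi et al. replaced the ratio constraint by a divergence constraint [7]. These works motivate their rules by the size of a single update, whereas we study the regret of the whole process. Huang et al. proved convergence of a tabular version of PPO, assuming true advantages and infinitely many visits to every state-action pair [9].

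The closest results concern policy gradient without a schedule. Mei et al. showed that committing too quickly is incompatible with almost sure convergence [10], and that softmax policy gradient converges for every constant learning rate [11]. Baudry et al. found a gap-dependent threshold on that rate which separates logarithmic from polynomial regret [12]. Lattimore gave bounds for many actions, with a learning rate that depends on the gap and the horizon [13]. Denisov and Walton let the step size shrink with the action probability and obtained nearly logarithmic regret on each fixed instance [14]. The idea of shrinking steps is theirs, but their bounds are not uniform over instances. We know of no earlier matching worst-case bounds for this kind of learner.

Our lower bound is related in spirit to the finite-memory bounds of Cover and Hellman [15]. Here there are infinitely many states, and an order structure replaces the state count. Our algorithm uses the polynomial link function of Audibert and Bubeck [16], which also underlies Tsallis-INF [17]. Those methods use an exponent above one and a step size that depends on the time or the horizon. We use an exponent below one and a constant step size.

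## 3 Preliminaries

A bandit has $K\ge2$ actions with Bernoulli rewards of means $\mu\in[0,1]^K$. Let $\Delta_a=\max_b\mu_b-\mu_a$ and $\mathrm{gap}(\pi)=\sum_a\pi(a)\Delta_a$. At iteration $t$ the learner draws $n$ independent actions $a_1,\dots,a_n\sim\pi_t$ and observes rewards $r_1,\dots,r_n$. The regret and the worst-case regret are

$$R_T(\mu)=\sum_{t=0}^{T-1}\mathbb E\,\mathrm{gap}(\pi_t),\qquad R_T^*=\sup_\mu R_T(\mu).$$

Given advantage estimates $A_i$, the new policy maximizes the clipped surrogate

$$L(\pi)=\sum_{i=1}^n\min\left(\frac{\pi(a_i)}{\pi_t(a_i)}A_i,\ \mathrm{clip}\Big(\frac{\pi(a_i)}{\pi_t(a_i)},l_{a_i},u_{a_i}\Big)A_i\right).\tag{1}$$

As in the analysis of [3], we take the maximizer closest to $\pi_t$. The ranges are *trust region-guided* if, for a trust region $\mathcal T$ around $\pi_t$,

$$l_a=\min_{\pi\in\mathcal T}\frac{\pi(a)}{\pi_t(a)},\qquad u_a=\max_{\pi\in\mathcal T}\frac{\pi(a)}{\pi_t(a)}.\tag{2}$$

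We call an estimator $A:\{0,1\}^n\to\mathbb R^n$ *centered* if it is not identically zero, $\sum_iA_i(r)=0$, and $A(\mathbf 1-r)=-A(r)$. Examples are batch-normalized advantages, the group-relative advantages of [8], and leave-one-out baselines, computed on the whole batch or on subgroups.

We write $c_n$ for positive constants that depend only on $n$. We use the identities $1+1/\varphi=\varphi$, $\ 1-1/\varphi=\varphi^{-2}$ and $1-2\varphi^{-2}=\varphi^{-3}$.

## 4 The Exploration Behavior of a Fixed Policy Metric

In this section there are two actions. We write $p_t=\pi_t(1)$ and start from $p_0=1/2$, so bad initialization plays no part in the results. All proofs are in Appendix A.

A *policy metric* is a function $d:[0,1]^2\to[0,\infty]$ that is lower semicontinuous in its second argument, has $d(p,p)=0$, and satisfies

$$\max\{d(p,x),\,d(x,q)\}\le d(p,q)\quad\text{whenever $x$ lies between $p$ and $q$.}$$

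This includes all $f$-divergences, Bregman divergences and Riemannian distances. No symmetry or smoothness is required. For a fixed radius $\delta>0$, the trust region $\{q:d(p,q)\le\delta\}$ is an interval $[D(p),U(p)]$ containing $p$.

**Lemma 1.** *The maps $D$ and $U$ are nondecreasing. With the ranges (2) and a centered estimator, the update is*

$$p_{t+1}=\begin{cases}U(p_t)&g_t>0,\\ p_t&g_t=0,\\ D(p_t)&g_t<0,\end{cases}\qquad\text{where } g_t=\sum_{i:\,a_i=1}A_i.\tag{3}$$

*For $n=2$, the update also has this form, with nondecreasing maps, for any ranges $l(p)\le1\le u(p)$ such that $p\,l(p)$ and $p\,u(p)$ are nondecreasing in the probability $p$ of the action.*

A *metric rule* is any process (3) with a centered estimator and nondecreasing maps $D,U:[0,1]\to[0,1]$ satisfying $D(p)\le p\le U(p)$. Every such pair of maps comes from a policy metric: set $d(p,q)=0$ for $q\in[D(p),U(p)]$ and $d(p,q)=\infty$ otherwise.

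The simplified algorithm in [3] uses one sample per update, so its advantages cannot be centered. We deal with that case first.

**Theorem 1.** *Let $n=1$ and $A_1=r_1-b_t$, with an arbitrary baseline $b_t\in(0,1)$. Use the ranges (2) with any policy metric. For every $\alpha<1$ there is a fixed instance $\mu$ with $\limsup_T R_T(\mu)/T^\alpha=\infty$.*

From now on we consider metric rules. We describe a rule by its *depth*, the number of trust region steps needed to bring either action down to probability $\varepsilon\in(0,1/2)$:

$$N(\varepsilon)=\min\{k:\ D^k(\tfrac12)\le\varepsilon\ \text{ and }\ U^k(\tfrac12)\ge1-\varepsilon\}\in\{1,2,\dots,\infty\}.$$

Let $R_S^{\rm det}$ be the larger of the regrets on the two noiseless instances $\mu=(0,1)$ and $\mu=(1,0)$.

**Lemma 2.** *For every metric rule, $S\ge1$ and $\varepsilon\in(0,1/2)$,*
$$R_S^{\rm det}\ge\min\{\varepsilon S/2,\ N(\varepsilon)/(2n)\}.$$

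Thus a deep metric is slow on easy problems. The next theorem, our main technical result, shows that a shallow metric cannot resolve small gaps.

**Theorem 2.** *Consider any metric rule, $T\ge2$, and $\varepsilon\in(0,1/2)$ with $N(\varepsilon)<\infty$. Put $\sigma=N(\varepsilon)+\sqrt{\varepsilon T}+\log T$. For every $0<\xi\le c_n/\sigma$, one of the two instances $(\frac12\pm\xi,\frac12)$ has $R_T\ge c_n\xi T$. In particular,*

$$R_T^*\ \ge\ \frac{c_n\,T}{N(\varepsilon)+\sqrt{\varepsilon T}+\log T}.\tag{4}$$

The term $N(\varepsilon)$ limits the evidence that the policy can store while it stays in $(\varepsilon,1-\varepsilon)$, however many samples it sees there. The term $\sqrt{\varepsilon T}$ limits what it can learn outside that interval, where one action is rarely sampled.

**Corollary 1.** *With any centered estimator, and ranges (2) from any $f$-divergence of fixed radius, $R_T^*=\Omega(T/\log T)$. For $n=2$ the same holds for PPO with any constant ranges $l<1<u$, and for the truncated ranges of [3].*

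**Example 1.** For the KL region of TRGPPO, $U(p)\ge U(0)=1-e^{-\delta}$. Also $D(p)\le pe^{-\delta/p}$, because $\mathrm{KL}(p\|q)\le p\log(p/q)$ for $q\le p$. Take $\delta=0.03$ and $p=10^{-3}$. One favorable batch raises the probability above $0.029$, and one unfavorable batch lowers it below $10^{-16}$.

Combining Lemma 2 with Theorem 2 eliminates the depth and gives a bound for all metrics.

**Theorem 3.** *Every metric rule satisfies the following.*

*(i) If $S$ and $B$ are positive integers with $\log S\le B<S/6$ and $R_S^{\rm det}\le B$, then $R^*_{SB}\ge c_nS$.*

*(ii) $\limsup_{T\to\infty}R_T^*/T^{1/\varphi}\ge c_n$.*

Conclusion (i) says that fast learning on the easiest problems has a cost at a later horizon. For instance, logarithmic regret on the two noiseless problems forces worst-case regret of order $T/\log T$ at infinitely many horizons. The constant in conclusion (ii) does not depend on the metric, its radius or the estimator.

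## 5 Method

### 5.1 Shrinking-Range PPO

By (4), polynomially sublinear regret requires a depth that grows polynomially in $1/\varepsilon$. This suggests a clipping range that shrinks as the probability of the action decreases. We now construct one for any $K$.

Fix $\gamma\in[\varphi^{-2},1)$. We represent a policy by logits $\theta\in\mathbb R^K$ through

$$\pi(a)=\frac1K(\zeta-\theta_a)^{-\gamma},\tag{5}$$

where $\zeta>\max_a\theta_a$ is the unique number that makes the probabilities sum to one. A positive policy determines its logits up to a common shift, namely $\theta_a=-(K\pi(a))^{-1/\gamma}$. The logits therefore carry no additional memory.

We use $n=2$. The trust region $\mathcal T$ consists of the policies obtained by changing the logit of each sampled action $a$ by at most $1/(2K\pi_t(a))$ and leaving the other logits fixed.

> **Algorithm 1** (SRPPO). Start from any positive policy $\pi_0$. For $t=0,1,\dots$:
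>
> 1. Sample $a_1,a_2\sim\pi_t$, observe $r_1,r_2$, and set $A_1=-A_2=r_1-r_2$.
> 2. If $a_1=a_2$ or $r_1=r_2$, keep $\pi_{t+1}=\pi_t$.
> 3. Otherwise compute the ranges (2), and let $\pi_{t+1}$ be the maximizer of (1) that lies in $\mathcal T$.

**Lemma 3.** *The maximizer in step 3 exists and is unique. Algorithm 1 is the update*

$$\theta_a\leftarrow\theta_a+\frac{(r_1-r_2)\big(\mathbf 1\{a_1=a\}-\mathbf 1\{a_2=a\}\big)}{2K\pi_t(a)}.\tag{6}$$

*For $K=2$ it is a metric rule, and as $p\to0$ the upper and lower ranges of an action of probability $p$ are*
$$1\pm(1+o(1))\,\tfrac\gamma2\,(2p)^{(1-\gamma)/\gamma}.$$

For $\gamma=\varphi^{-2}$ the exponent $(1-\gamma)/\gamma$ equals $\varphi$. Each update requires solving one scalar equation for $\zeta$. A general reward $r\in[0,1]$ can be handled by replacing it with a Bernoulli$(r)$ draw.

### 5.2 Exploration Behavior

We measure the quality of the initialization by $G_0=1/(K\min_a\pi_0(a))$, which equals one for the uniform policy. Let $\omega=(1-\gamma)/(2-\gamma)$.

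**Theorem 4.** *There is an absolute constant $C$ such that SRPPO has the following properties.*

*(i) For every instance and all $t,T\ge1$,*
$$\mathbb E\,\mathrm{gap}(\pi_t)\le C(G_0+\log K)\Big(\frac Kt\Big)^{\omega},\qquad R^*_T\le C(G_0+\log K)\,K^{\omega}\,T^{1/(2-\gamma)}.$$

*(ii) On each fixed instance, the total probability of the suboptimal actions is $O(t^{-\gamma})$, both almost surely and in expectation. Hence $R_T(\mu)=O(T^{1-\gamma})$.*

*In particular, for $\gamma=\varphi^{-2}$ and uniform $\pi_0$,*
$$R_T^*=O\big(K^{1/\varphi^2}\,T^{1/\varphi}\log K\big).$$

Conclusion (i) controls the last iterate, and it needs neither a gap assumption nor a unique optimal action. When the optimal action is unique, conclusion (ii) shows that the exploration measure $\mathbb E\|\pi_t-\pi^*\|_\infty$ of [3] decays polynomially from every positive initial policy.

### 5.3 Optimality of the Metric

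We return to $K=2$ and $p_0=1/2$.

**Theorem 5.**

*(i) Let $0<\alpha\le\beta<1$. There is a metric rule with $R_T(\mu)=O(T^\alpha)$ on each fixed instance and $R_T^*=O(T^\beta)$ if and only if*
$$\beta(1+\alpha)\ge1 .$$
*Every such pair is attained by SRPPO.*

*(ii) Every metric rule with $R_T^*=O(T^{1/\varphi})$ has $N(\varepsilon)=\Theta(\varepsilon^{-\varphi})$ as $\varepsilon\to0$.*

By conclusion (i), the single parameter $\gamma$ traces the whole frontier of achievable exponents. By conclusion (ii), all optimal metrics have the same depth up to constant factors. An $f$-divergence has depth $O(\log(1/\varepsilon))$, which is exponentially smaller.

## 6 Conclusion

We determined how much exploration the policy metric can supply in trust region-guided clipping. The optimal worst-case regret exponent is $1/\varphi$. It is attained by narrowing the range for unlikely actions, while every $f$-divergence of fixed radius gives nearly linear worst-case regret.

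The results concern bandits and exact maximization of the surrogate. The lower bounds do not cover updates that use further state, such as a schedule or optimizer moments. We have not shown that the dependence on $K$ or $n$ is optimal. The corresponding exponents for multi-step problems remain open.

## A Theorem Proof

### A.1 Theorems in Section 4

**Proof of Lemma 1.** Let $p<p'$. If $p'>U(p)$, then $U(p')\ge p'>U(p)$. Otherwise $p'$ lies between $p$ and $U(p)$, so $d(p',U(p))\le\delta$ and again $U(p')\ge U(p)$. The argument for $D$ is symmetric.

Let $p=p_t\in(0,1)$ and regard $L$ as a function of $q=\pi(1)$. A summand of (1) with ratio $\rho$ equals $A_i\min(\rho,u_{a_i})$ if $A_i>0$, and $A_i\max(\rho,l_{a_i})$ if $A_i<0$. By (2), each summand that increases with $q$ is constant for $q\ge U(p)$. Each summand that decreases with $q$ is constant for $q\le D(p)$. So $L$ is nondecreasing on $[0,D(p)]$ and nonincreasing on $[U(p),1]$.

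On $[D(p),U(p)]$ no clipping occurs. Since $\sum_iA_i=0$, the slope of $L$ there is $g_t/(p(1-p))$, which gives (3). If $p\in\{0,1\}$, only one action is sampled, $g_t=0$, and $p$ itself is a maximizer.

Now let $n=2$ with general ranges. If $g_t=0$, then $L\le0=L(\pi_t)$. If $g_t>0$, both summands are nondecreasing in $q$, and the closest maximizer is
$$U(p)=\min\big\{1,\ \max\{p\,u(p),\ 1-(1-p)\,l(1-p)\}\big\}.$$
This is nondecreasing in $p$. The case $g_t<0$ is symmetric. We let both maps fix $0$ and $1$. $\square$

We will repeatedly use one consequence of monotonicity: after $j$ applications of $U$ or $D$ to $1/2$, the result is at least $D^j(1/2)$.

**Proof of Theorem 1.** By the argument of Lemma 1, the update applies $U$ when action 1 succeeds or action 2 fails, and applies $D$ otherwise. Suppose that $R_T(\mu)=O(T^\alpha)$ for every $\mu$. Choose a positive integer $k$ with $2/k<1-\alpha$, and then $\rho\in(0,1/4)$ with $(1-2\rho)^k\ge2\rho$.

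Consider an auxiliary chain that starts at $D(\rho)$. At each step it independently applies $D$ with probability $z$ and $U$ otherwise. Let $Q_t(z)$ be the probability that it stays in $[0,\rho]$ for $t$ steps. This event is increasing in the set of $D$-steps, so $Q_t$ is nondecreasing.

We also have the standard power inequality $Q_t(z^k)\le Q_t(z)^k$ for increasing events [19]. Indeed, if the intersection of $k$ independent sets of $D$-steps realizes the event, then each of those sets does. Hence

$$Q_t(1-2\rho)\ge Q_t(2\rho)^{1/k}.\tag{7}$$

First take $\mu=(0,\rho)$. While $p_t\le\rho$, the probability of a $D$-step is $p_t+(1-p_t)\rho\le2\rho$. Each stay in $[0,\rho]$ starts at a point at least $D(\rho)$. By monotone coupling, its expected length is at most $\sum_{t\ge0}Q_t(2\rho)$. Each stay is preceded by an iteration with $p_t>\rho$, and every such iteration costs at least $\rho^2$. Thus
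$$T\le\Big(1+\sum_{t\ge0}Q_t(2\rho)\Big)R_T/\rho^2 .$$
Since $R_T=o(T)$, the series diverges, so $Q_t(2\rho)\ge t^{-2}$ for infinitely many $t$. Moreover $D^j(1/2)\le\rho$ for some $j$, since otherwise $p_t>\rho$ forever.

Now take $\mu=(1,1-\rho)$. The probability of a $D$-step is $(1-p_t)(1-\rho)$, which is at least $1-2\rho$ when $p_t\le\rho$. With positive probability the first $j+1$ steps are $D$-steps, and then $p_{j+1}\le D(\rho)$. From there the policy stays in $[0,\rho]$ for $t$ further steps with probability at least $Q_t(1-2\rho)$. Each of these steps costs at least $\rho(1-\rho)$.

By (7), $R_{t+j+1}$ is at least a positive constant times $t^{1-2/k}$ for infinitely many $t$. This contradicts $R_T=O(T^\alpha)$. $\square$

**Proof of Lemma 2.** Let $k\le N(\varepsilon)$ be a positive integer. By symmetry we may assume $D^{k-1}(1/2)>\varepsilon$. Take $\mu=(0,1)$.

A nonzero $g_t$ requires a sample of action 1, and the expected number of such samples in $S$ iterations is $nR_S$. By Markov's inequality, with probability at least $1-nR_S/k$ fewer than $k$ moves occur. In that case $p_t>\varepsilon$ throughout. Hence $R_S\ge\varepsilon S(1-nR_S/k)$, which implies $R_S\ge\min\{\varepsilon S/2,\,k/(2n)\}$. Take $k=N(\varepsilon)$, or let $k\to\infty$ if the depth is infinite. $\square$

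The proof of Theorem 2 needs three lemmas. Let $m(p)=\min(p,1-p)$. On the instance $(\frac12+\xi,\frac12)$ with $|\xi|\le1/4$, let $\nu^+(p)$ and $\nu^-(p)$ be the probabilities of $g_t>0$ and $g_t<0$ given $p_t=p$. Put $\nu=\nu^++\nu^-$.

**Lemma 4.** *We have $8^{-n}m\le\nu\le nm$ and $|\nu^+-\nu^-|\le2n|\xi|\,\nu$.*

**Proof.** A nonzero $g_t$ requires both actions to be sampled, so $\nu\le nm$.

Choose $r$ and $i$ with $A_i(r)\ne0$. Consider the batch with rewards $r$ in which only the $i$th sample is the less likely action. It has $g_t=\pm A_i(r)\ne0$, and its probability is at least $m\,2^{-n}4^{-n}$.

Finally, replacing $r$ by $\mathbf 1-r$ reverses the sign of $g_t$. It changes the probability of a batch by a factor of at most $\big(\frac{1+2|\xi|}{1-2|\xi|}\big)^n$. Therefore
$$|\nu^+-\nu^-|\le\nu\tanh\big(n\,\mathrm{artanh}\,2|\xi|\big)\le2n|\xi|\,\nu,$$
by subadditivity of $\tanh$. $\square$

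We next construct a test function. Let $M=4\cdot8^n$, and let $\lambda(p)=M/(T\,m(p))$ on $(0,1)$. Let $\chi(p)$ equal $0$, $\frac12$ or $1$ according as $p<\frac12$, $p=\frac12$ or $p>\frac12$. For a function $h$, write $\bar h(p)=\frac12\big(h(Dp)+h(Up)\big)$.

**Lemma 5.** *There is a nondecreasing $h:[0,1]\to[0,1]$, independent of $\xi$, with $h(0)=0$, $h(1)=1$, and*
$$\bar h-h=\lambda\,(h-\chi)\quad\text{on }(0,1).\tag{8}$$

**Proof.** Define $\Gamma h=(\lambda\chi+\bar h)/(1+\lambda)$ on $(0,1)$, with $\Gamma h(0)=0$ and $\Gamma h(1)=1$. Since $\lambda\ge2M/T$, this is a contraction in the supremum norm. It suffices to show that $\Gamma$ preserves the closed set of nondecreasing functions with values in $[0,1]$.

If $h$ is in this set, so is $\bar h$. Then $\bar h/(1+\lambda)$ is nondecreasing on $(0,\frac12]$, where $\lambda$ decreases. Similarly, $1-(1-\bar h)/(1+\lambda)$ is nondecreasing on $[\frac12,1)$. The function $\Gamma h$ equals the first expression to the left of $\frac12$ and the second to the right. At $\frac12$ the first is smaller than the second, and $\Gamma h$ is their average. $\square$

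Fix this $h$, and let $w(p)=h(Up)-h(Dp)\ge0$. The next lemma shows that a small set of levels meets the middle part of every relevant jump of $h$.

**Lemma 6.** *There is a set $\mathcal Y$ of at most $6N(\varepsilon)+2\log_2(2T)+1$ real numbers with the following property. For every $p\in(\varepsilon,1-\varepsilon)$ with $w(p)\ge1/T$, some $y\in\mathcal Y$ satisfies*
$$h(Dp)+w(p)/8\ \le\ y\ \le\ h(Up)-w(p)/8 .$$

**Proof.** For $p=\frac12$ use $y=\bar h(\frac12)$. We treat $p<\frac12$. The case $p>\frac12$ follows by reflecting both $p$ and $h$.

Let $x_k=D^k(\frac12)$, and let $N'\le N(\varepsilon)$ be the first index with $x_{N'}\le\varepsilon$. Then $x_k<\frac12$ for $k\ge1$. Put $e_0=1$, and $e_k=h(Ux_k)-h(x_k)$ for $k\ge1$.

By (8) and $h(0)=0$, we have $\bar h\ge h$ on $[0,\frac12)$. So $h(x_k)-h(x_{k+1})\le e_k$ for $k\ge1$. It follows that $w(x_k)\le2e_k$ for all $k\ge0$.

Let $1\le k\le N'$ and $p\in[x_k,x_{k-1}]$, and put $s=h(Up)-h(x_k)$. Monotonicity of $U$, $D$ and $h$ gives
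$$e_k\le s\le w(x_{k-1})\le2e_{k-1},\qquad h(x_k)-e_k\le h(Dp)\le h(x_k).$$
In particular $w(p)\le s+e_k\le2s$. With $\tilde e_k=\max\{e_k,1/(2T)\}$, we also obtain $\tilde e_k\le2\tilde e_{k-1}$.

Suppose that $w(p)\ge1/T$, so that $s\ge\tilde e_k$. Let $z$ be the integer power of two in $(s/4,s/2]$. Then $y=h(x_k)+z$ lies between $h(Dp)$ and $h(Up)$, at distance at least $s/4\ge w(p)/8$ from each.

The number $z$ lies in $(\tilde e_k/4,\ \tilde e_{k-1}]$. This interval contains at most $3+\log_2(\tilde e_{k-1}/\tilde e_k)$ powers of two. The sum of these bounds over $k$ telescopes to at most $3N'+\log_2(2T)$. $\square$

**Proof of Theorem 2.** In Steps 1 and 2, $\xi$ may have either sign, and $|\xi|\le1/4$. Define $\kappa=\nu\lambda$ on $(0,1)$, and $\kappa=4/T$ at the endpoints. By Lemmas 4 and 5, on all of $[0,1]$,
$$4/T\le\kappa\le nM/T,\qquad \nu\,(\bar h-h)=\kappa\,(h-\chi).\tag{9}$$
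Let
$$V=\sum_{t<T}\mathbb E\big[\nu(p_t)w(p_t)\big]\le T .$$

*Step 1: a discrete form of Tanaka's local time bound.* For any function $\psi$, the conditional mean of $\psi(h(p_{t+1}))-\psi(h(p_t))$ given $p_t=p$ is
$$\nu\left[\frac{\psi(h(Up))+\psi(h(Dp))}2-\psi(h(p))\right]+\frac{\nu^+-\nu^-}2\Big[\psi(h(Up))-\psi(h(Dp))\Big].\tag{10}$$
Let $\psi$ be convex and 1-Lipschitz on $[0,1]$, and put
$$J_\psi(p)=\tfrac12\big[\psi(h(Up))+\psi(h(Dp))\big]-\psi(\bar h(p))\ \ge0 .$$
By (9) and Lemma 4, the quantity (10) is at least $\nu J_\psi-nM/T-n|\xi|\nu w$. The total change of $\psi(h(p_t))$ is at most one, so summing over $t$ gives
$$\sum_{t<T}\mathbb E\big[\nu(p_t)J_\psi(p_t)\big]\le\Lambda:=1+nM+n|\xi|V.\tag{11}$$

*Step 2: bounding $V$.* We split the states into three classes.

- States with $w(p)<1/T$ contribute at most $1$ to $V$.
- States with $m(p)\le\varepsilon$ have $\nu\le n\varepsilon$. For $\psi(z)=z^2/2$ we have $J_\psi=w^2/8$. By (11) and the Cauchy–Schwarz inequality, these states contribute at most $\sqrt{n\varepsilon T\cdot8\Lambda}$.
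- The remaining states are covered by Lemma 6. For $\psi_y(z)=|z-y|$ and $y\in[h(Dp),h(Up)]$, the value $J_{\psi_y}(p)$ is the distance from $y$ to the nearer endpoint. So $w\le8\sum_{y\in\mathcal Y}J_{\psi_y}$ on these states. By (11) they contribute at most $8|\mathcal Y|\Lambda$.

Since $\Lambda\ge1$, we conclude that $V\le C_n\sigma\Lambda$ for some $C_n\ge1$ depending only on $n$. Now assume
$$|\xi|\le\frac1{16\,n\,C_n\,(1+nM)\,\sigma}.$$
Then $n|\xi|V\le\frac1{16}+\frac12n|\xi|V$, and therefore
$$n|\xi|V\le1/8.\tag{12}$$

*Step 3: the regret.* Suppose that $h(\frac12)\ge\frac12$. Take $\xi<0$, so that $\mathrm{gap}(\pi_t)=|\xi|p_t$. Put $F=\sum_{t<T}\mathbb E[\kappa(p_t)\chi(p_t)]$. Apply (10) with $\psi(z)=z$, and use (9) and (12). For every $t\le T$,
$$\mathbb E\,h(p_t)\ \ge\ \frac12-F-\frac18+\frac4T\sum_{i<t}\mathbb E\,h(p_i).$$
If $F\le1/8$, this gives $\mathbb E\,h(p_t)\ge1/4$ for all $t\le T$. Substituting back gives $\mathbb E\,h(p_T)\ge5/4$, which is impossible. Hence $F>1/8$.

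Since $\chi(p)\le2p$ and $\kappa\le nM/T$, we obtain
$$R_T=|\xi|\sum_{t<T}\mathbb E\,p_t\ \ge\ \frac{|\xi|\,T}{16nM}.$$
If $h(\frac12)<\frac12$, take $\xi>0$ and apply the same argument to $1-h$, $1-\chi$ and $1-p_t$. Choosing $|\xi|$ as large as permitted gives (4). $\square$

**Proof of Corollary 1.** Moving from $p\in(0,\frac12]$ to $(1-\varepsilon_0)p$ keeps both probability ratios in $[1-\varepsilon_0,1+\varepsilon_0]$. The generator of an $f$-divergence is continuous at $1$ and vanishes there. So for some fixed $\varepsilon_0>0$ we have $D(p)\le(1-\varepsilon_0)p$ on $[0,\frac12]$, and symmetrically for $U$.

The same inequalities hold in the two cases with $n=2$, where the lower range is at most a constant below one. Hence $N(1/T)=O(\log T)$. Apply (4) with $\varepsilon=1/T$. $\square$

**Proof of Theorem 3.** (i) Put $\varepsilon=3B/S<1/2$. Since $\varepsilon S/2>B$, Lemma 2 gives $N(\varepsilon)\le2nB$. For $T=SB$ we have $\sqrt{\varepsilon T}=\sqrt3B$ and $\log T\le2\log S\le2B$. By (4), $R_T^*\ge c_nS/(2n+4)$.

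(ii) For large $S$, put $B=\lceil S^{1/\varphi}\rceil$. If $R_S^{\rm det}>B$, then $R_S^*>S^{1/\varphi}$. Otherwise (i) applies with $T=SB\le2S^{\varphi}$ and gives $R_T^*\ge c_n(T/2)^{1/\varphi}$. $\square$

### A.2 Theorems in Section 5

Write $x_a=\zeta-\theta_a=(K\pi(a))^{-1/\gamma}$. The permitted change of the logit $\theta_a$ is then $x_a^\gamma/2$.

**Proof of Lemma 3.** Raising one logit strictly raises $\zeta$. It therefore strictly lowers every other probability and strictly raises its own.

In step 3, call the action with reward one the winner and the other the loser. Consider the corner of $\mathcal T$ at which the winner's logit is largest and the loser's is smallest. This corner attains both the upper range of the winner and the lower range of the loser, and it is the only point of $\mathcal T$ that does so. Both summands of (1) take their largest possible values there. This proves uniqueness and (6).

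Let $K=2$. Then (6) has the form (3). The quantity $z=\theta_1-\theta_2=x_2-x_1$ is a strictly increasing function of $p\in(0,1)$, and the two possible moves send it to
$$\big(x_2\pm\tfrac12x_2^\gamma\big)-\big(x_1\mp\tfrac12x_1^\gamma\big).$$
Both $x_1$ and $x_2$ exceed $2^{-1/\gamma}$. On that range,
$$\tfrac12\gamma x^{\gamma-1}\le\tfrac14\gamma\,2^{1/\gamma}\le\tfrac23,$$
because $\gamma2^{1/\gamma}$ is convex in $\gamma$ and is at most $8/3$ at both ends of $[1/3,1]$. Thus $x\mapsto x\pm x^\gamma/2$ is increasing. Since $x_2$ increases and $x_1$ decreases with $p$, both moves are increasing in $p$. We let them fix $0$ and $1$.

As $p\to0$, $x_2$ stays bounded before and after the move, so the new value of $x_1$ is $x_1'=x_1\mp x_1^\gamma/2+O(1)$. The probability ratio is $(x_1'/x_1)^{-\gamma}$, and $x_1^{\gamma-1}=(2p)^{(1-\gamma)/\gamma}$. The expansion follows. $\square$

We use Freedman's inequality [18] in the following form. Suppose that a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $v$. Then its absolute value reaches $y>0$ with probability at most $2\exp\big(-y^2/(2v+2by)\big)$.

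Put $W=2G_0^{1/\gamma}=2\max_ax_a(0)$. Since $G_0\ge1$, we have $W\ge1+\max_{a,b}\big(\theta_a(0)-\theta_b(0)\big)$.

**Lemma 7.** *Let $s=t/K$ and $W\le Z\le s$. With probability at least $1-4K\exp\big(-Z^{2-\gamma}/(35s)\big)$, every action $a$ with $\Delta_a\ge12Z/s$ satisfies*
$$\pi_t(a)\le\frac1K\Big(\frac{\Delta_as}2\Big)^{-\gamma}.$$

**Proof.** Put $\ell=Z^{2-\gamma}/(35s)$. We may assume $\ell\ge1$, since the claim is otherwise empty.

The increment (6) at iteration $i$ has conditional mean $\big(\mu_a-\sum_b\pi_i(b)\mu_b\big)/K$. Its absolute value is at most $x_a^\gamma/2$, and it is nonzero with probability at most $2\pi_i(a)=2x_a^{-\gamma}/K$.

Let $M_a(i)$ be the sum of the first $i$ increments minus their conditional means. This martingale has increments bounded by $x_a^\gamma$ and conditional variances bounded by $x_a^\gamma/(2K)$. For all actions $a$ and $b$,
$$\theta_b(i)-\theta_a(i)=\theta_b(0)-\theta_a(0)+(\Delta_a-\Delta_b)\frac iK+M_b(i)-M_a(i).\tag{13}$$

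Define $y_a(i)=Z+\Delta_ai/(4K)$. Let $\tau$ be the first $i$ at which $|M_a(i)|>y_a(i)$ for some $a$. Suppose that $i<\tau$, and let $b$ be a most likely action at time $i$, so that $x_b(i)\le1$. By (13),
$$x_a(i)=x_b(i)+\theta_b(i)-\theta_a(i)\le W+(\Delta_a-\Delta_b)\frac iK+y_b(i)+y_a(i)\le3Z+\frac{5\Delta_ai}{4K}\le5y_a(i).\tag{14}$$

Fix $a$ and an integer $j\ge0$ such that $Y=2^jZ\le y_a(t)$. Note that $Y\le5s/4$. Let $t_j$ be the last $i\le t$ with $y_a(i)<2Y$.

By (14), up to time $t_j$ the stopped martingale $M_a(i\wedge\tau)$ has increments at most $10Y^\gamma$ and total conditional variance at most $5sY^\gamma$. Its absolute value therefore reaches $Y$ by time $t_j$ with probability at most
$$2\exp\Big(-\frac{Y^{2-\gamma}}{10s+20Y}\Big)\le2\exp(-2^j\ell).$$
If $\tau\le t$, this event occurs for an action $a$ that triggers $\tau$ and for the $j$ with $Y\le y_a(\tau)<2Y$. Consequently
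$$\mathbb P(\tau\le t)\le2K\sum_{j\ge0}e^{-2^j\ell}\le4Ke^{-\ell}.$$

On the event $\tau>t$, apply (13) with an optimal action $b$. Whenever $\Delta_as\ge12Z$,
$$x_a(t)\ge\theta_b(t)-\theta_a(t)\ge\Delta_as-W-Z-y_a(t)\ge\tfrac34\Delta_as-3Z\ge\tfrac12\Delta_as .$$
The claim follows from (5). $\square$

**Proof of Theorem 4.** (i) Let $s=t/K$. For $\ell\ge0$, put $Z=W+(35s\ell)^{1/(2-\gamma)}$. With probability at least $1-4Ke^{-\ell}$,
$$\mathrm{gap}(\pi_t)\ \le\ \frac{12Z}s+2s^{-\gamma}\ \le\ \frac{12W}s+2s^{-\gamma}+420\,(1+\ell)\,s^{-\omega}.$$
The first inequality is trivial if $Z>s$. Otherwise it follows from Lemma 7, by separating the actions with $\Delta_a<12Z/s$ from the rest and using $\Delta_a^{1-\gamma}\le1$. Integrating this tail bound gives
$$\mathbb E\,\mathrm{gap}(\pi_t)\le\frac{12W}s+2s^{-\gamma}+420\,(2+\log4K)\,s^{-\omega}.$$

The condition $\gamma\ge\varphi^{-2}$ gives $\omega\le\varphi^{-2}\le\gamma$. Hence
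$$\min(1,s^{-\gamma})\le s^{-\omega},\qquad\min(1,W/s)\le W^\omega s^{-\omega}\le2G_0s^{-\omega}.$$
Since the gap is at most one, the first bound of (i) follows. Summing over $t$ and using $1-\omega=1/(2-\gamma)$ gives the second. For $\gamma=\varphi^{-2}$ we have $2-\gamma=\varphi$ and $\omega=\varphi^{-2}$.

(ii) If all actions are optimal there is nothing to prove. Otherwise let $\Delta$ be the smallest positive gap. For large $t$, apply Lemma 7 with $Z=\Delta s/12$. The suboptimal actions have total probability at most $(\Delta s/2)^{-\gamma}$, except on an event of probability at most
$$4K\exp\big(-(\Delta/12)^{2-\gamma}s^{1-\gamma}/35\big).$$
This decays faster than any power of $t$. The bound in expectation follows directly, and the almost sure bound follows from the Borel–Cantelli lemma. $\square$

**Proof of Theorem 5.** (i) Suppose that a rule has exponents $\alpha$ and $\beta$, and choose $C$ with $R_S^{\rm det}\le CS^\alpha$ for all $S$. For large $S$, Theorem 3(i) with $B=\lceil CS^\alpha\rceil$ gives
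$$c_nS\le R^*_{SB}=O\big(S^{\beta(1+\alpha)}\big).$$
Hence $\beta(1+\alpha)\ge1$.

Conversely, suppose that $\beta(1+\alpha)\ge1$. If $\alpha\le1/\varphi$, take SRPPO with $\gamma=1-\alpha$. By Lemma 3 and Theorem 4, it is a metric rule with exponents $\alpha$ and $1/(1+\alpha)\le\beta$. If $\alpha>1/\varphi$, take $\gamma=\varphi^{-2}$. Both exponents are then $1/\varphi<\alpha\le\beta$.

(ii) Suppose that $R_T^*\le CT^{1/\varphi}$ for all $T$. Put $S=\lceil(3C/\varepsilon)^{\varphi^2}\rceil$. Then $\varepsilon S/2>CS^{1/\varphi}$, so Lemma 2 gives
$$N(\varepsilon)\le2nC\,S^{1/\varphi}=O(\varepsilon^{-\varphi}).$$

For the lower bound, (4) gives a constant $c>0$ such that for all $T\ge2$,
$$N(\varepsilon)+\sqrt{\varepsilon T}+\log T\ \ge\ 3c\,T^{1/\varphi^2}.$$
Take $T=\lfloor(c^2/\varepsilon)^{\varphi^3}\rfloor$. Since $1-2\varphi^{-2}=\varphi^{-3}$, we have $\sqrt{\varepsilon T}\le cT^{1/\varphi^2}$. For small $\varepsilon$ we also have $\log T\le cT^{1/\varphi^2}$. Therefore
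$$N(\varepsilon)\ge cT^{1/\varphi^2}=\Omega(\varepsilon^{-\varphi}).\qquad\square$$
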